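# The Critical Threshold and the Exact Minimax Risk for Adaptive Thresholding of Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive thresholding estimator of Cai and Liu (2011) thresholds each sample covariance at $\delta\sqrt{\log p}$ estimated standard errors. For $\delta\ge2$ it is rate optimal over a variance-weighted $\ell_q$ ball. We ask which $\delta$ is best, and whether another estimator can do better. When $\log p/\log n\to\gamma\in(q,\infty]$, the spectral norm risk of the soft thresholding version has a phase transition at $\delta_*=\sqrt{2-2q/\gamma}$. For $0<q<1$, the minimax mean squared error over the ball of radius $s_0$ is asymptotic to $s_0^2\{2\log(p/n^q)/n\}^{1-q}$, and adaptive thresholding attains this constant as $\delta\downarrow\delta_*$. The data need not be normal, and tail conditions are placed only on individual coordinates. A data-driven $\delta$ comes arbitrarily close to the constant without knowledge of $q$. Thresholding the sample correlations misses it even with oracle tuning. Under the matrix $\ell_1$ norm the transition occurs at the larger value $\sqrt{4-2q/\gamma}$.

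**Keywords:** Adaptive thresholding, exact minimax risk, heteroscedasticity, phase transition, sparse covariance matrix, spectral norm.

## 1 Introduction

Suppose that we observe $n$ independent copies $\mathbf X_1,\dots,\mathbf X_n$ of a random vector $\mathbf X=(X_1,\dots,X_p)$ whose covariance matrix $\Sigma=(\sigma_{ij})$ is sparse. A standard estimate is obtained by thresholding the sample covariance matrix
$$\Sigma_n=(\hat\sigma_{ij})=\frac1{n-1}\sum_{k=1}^n(\mathbf X_k-\bar{\mathbf X})(\mathbf X_k-\bar{\mathbf X})^T .$$
Bickel and Levina (2008), El Karoui (2008) and Rothman, Levina and Zhu (2009) analyzed rules with one threshold for all entries. Cai and Zhou (2012) determined the minimax rate under the spectral norm.

Cai and Liu (2011) gave each entry its own threshold $\delta(\hat\theta_{ij}\log p/n)^{1/2}$, where $\hat\theta_{ij}/n$ estimates the variance of $\hat\sigma_{ij}$. They introduced the class
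$$\mathcal U_q^\star(s_0)=\Big\{\Sigma\succ0:\ \max_i\sum_{j}(\sigma_{ii}\sigma_{jj})^{(1-q)/2}|\sigma_{ij}|^q\le s_0\Big\},\qquad 0\le q<1,$$
and showed that every $\delta\ge2$ gives the optimal rate
$$\psi_n=s_0(\log p/n)^{(1-q)/2}.$$
The method has since been extended to missing data (Cai and Zhang, 2016), heavy tails (Avella-Medina et al., 2018) and covariance operators (Al-Ghattas and Sanz-Alonso, 2024). These results concern rates, and so do not single out a value of $\delta$.

Two constants appear in Cai and Liu (2011). The value $2$ removes all false positives. The value $\sqrt2$ separates success from failure in their Lemmas 4 and 5, which assume normal data and $O((\log p)^a)$ nonzero entries per row with $a<1$. This suggests asking how small $\delta$ can be over the whole weighted ball, and whether the best tuned estimator can be improved. The answer cannot depend on $s_0$, because $\mathcal U_q^\star(s_0)=s_0\,\mathcal U_q^\star(1)$.

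We show that when $\log p/\log n\to\gamma\in(q,\infty]$, the critical value is
$$\delta_*=\sqrt{2-2q/\gamma},$$
and that for $0<q<1$,
$$\inf_{\hat\Sigma}\ \sup\ \mathsf E\|\hat\Sigma-\Sigma\|_2^2=(1+o(1))\,s_0^2\Big(\frac{2\log(p/n^q)}{n}\Big)^{1-q}. \tag{1}$$
The supremum may run over normal laws with $\Sigma\in\mathcal U^\star_q(s_0)$, or over a nonparametric class containing them. Adaptive soft thresholding attains (1) as $\delta\downarrow\delta_*$.

The normal means model explains the formula. There, $m$ signals among $p$ coordinates cannot be located below the level $\sqrt{2\log(p/m)}$ (Donoho and Johnstone, 1994). Now replace one variable of unit variance by $m$ near copies of variance $1/m$. Give the copies correlation $\rho$ with $m$ other variables of unit variance. These links add $\sqrt m\rho^q$ to the weighted row sums and have spectral norm $\sqrt m\rho$. Hence $m$ can be of order $\rho^{-2q}$, or roughly $n^q$. Unequal variances thus embed a normal means problem with about $n^q$ signals in the weighted ball.

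The upper bound is harder. For $\delta<\sqrt2$ a row can contain polynomially many false positives, and their cancellation must be used. The closest earlier result is that of Deshpande and Montanari (2016). For a Gaussian spiked model with $k$-sparse spikes, they used such cancellation to analyze soft thresholding at level $C\{\log(p/k^2)/n\}^{1/2}$, with unspecified constants. We need the sharp level, for non-normal coordinates with arbitrary variances and dependence. We obtain it from a weighted count of exceedances and a matrix martingale.

Section 2 specifies the estimator and the model. Section 3 contains the risk results, and Section 4 gives a data-driven choice of $\delta$. Section 5 discusses limitations. All proofs are in Section 6.

## 2 Adaptive thresholding over the weighted ball

Let $s_\lambda(z)=\operatorname{sgn}(z)(|z|-\lambda)_+$ be the soft thresholding rule. We study the estimator $\hat\Sigma^\star(\delta)=(\hat\sigma^\star_{ij})$ of Cai and Liu (2011) with this rule:
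$$\hat\sigma^\star_{ij}=s_{\lambda_{ij}}(\hat\sigma_{ij}),\qquad \lambda_{ij}=\delta\sqrt{\frac{\hat\theta_{ij}\log p}{n}},\qquad \hat\theta_{ij}=\frac1n\sum_{k=1}^n\big[(X_{ki}-\bar X_i)(X_{kj}-\bar X_j)-\hat\sigma_{ij}\big]^2 .$$

Assume $\sigma_{ii}>0$. Put $Y_i=(X_i-\mathsf EX_i)/\sqrt{\sigma_{ii}}$, $r_{ij}=\mathsf EY_iY_j$ and $\theta_{ij}=\sigma_{ii}\sigma_{jj}\mathsf{Var}(Y_iY_j)$. We use two conditions.

**(A1)** For all $i,j$, $\mathsf E\exp(\eta Y_i^2)\le K_1$ and $\mathsf{Var}(Y_iY_j)\ge\tau_0$.

**(A2)** $\log p=o(n^{1/3})$ and $\log p/\log n\to\gamma\in(q,\infty]$.

Apart from the requirement on $\gamma$, these make up condition (C1) of Cai and Liu. The positive constants in (A1) are fixed, with $\eta<1/2$, $K_1\ge(1-2\eta)^{-1/2}$ and $\tau_0\le1$, so that all normal laws qualify. Linear combinations of the coordinates need not be uniformly sub-Gaussian.

The ratio $\kappa_{ij}=\theta_{ij}/(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)$ compares $\theta_{ij}$ with its value under normality. Let $\mathcal P_q(s_0)$ be the set of laws satisfying (A1) and
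$$\max_i\sum_j(\kappa_{ij}\sigma_{ii}\sigma_{jj})^{(1-q)/2}|\sigma_{ij}|^q\le s_0, \tag{2}$$
where $0^0=0$. Its nonsingular normal members are exactly the normal laws with $\Sigma\in\mathcal U_q^\star(s_0)$. We denote this subclass by $\mathcal N_q(s_0)$.

## 3 Theoretical properties

Write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{L_1}$ for the maximum absolute column sum. Throughout, $q\in[0,1)$ is fixed, (A2) is in force, and $s_0>0$ may depend on $n$ in any way. The symbol $\mathcal F$ stands for either $\mathcal P_q(s_0)$ or $\mathcal N_q(s_0)$.

### 3.1 Exact risk under the spectral norm

The first result describes the maximum risk as a function of $\delta$.

**Theorem 1.**

(i) *Let $\delta>\delta_*$. If $0<q<1$, then*
$$\sup_{\mathcal F}\mathsf E\|\hat\Sigma^\star(\delta)-\Sigma\|_2^2=(1+o(1))\,\delta^{2(1-q)}\psi_n^2 .$$
*If $q=0$, the supremum is $O(\psi_n^2)$.*

(ii) *If $0<\delta<\delta_*$, the supremum is at least $p^{(\delta_*^2-\delta^2)/2-o(1)}\psi_n^2$.*

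No estimator improves on the limit $\delta\downarrow\delta_*$.

**Theorem 2.** *If $0<q<1$, then*
$$\inf_{\hat\Sigma}\sup_{\mathcal F}\mathsf E\|\hat\Sigma-\Sigma\|_2^2=(1+o(1))\,\delta_*^{2(1-q)}\psi_n^2 .$$

This is formula (1). For example, if $p\asymp n$ and $q=1/2$, then $\delta_*=1$, and the choice $\delta=2$ has asymptotically twice the minimax risk.

**Remark 1.** Under (A1) the $\kappa_{ij}$ are bounded. Every law satisfying (A1) with $\Sigma\in\mathcal U_q^\star(s_0)$ therefore lies in $\mathcal P_q(Cs_0)$. For the soft rule, Theorem 1 thus lowers the requirement $\delta\ge2$ of Cai and Liu to $\delta>\delta_*$. Their bound in expectation required $\delta>7$.

The upper bounds follow from the next inequality. Define
$$\nu(x)=\big(p^{1-x^2/2}/n\big)^{1/2}.$$

**Proposition 1.** *Fix $0<\delta'<\delta$, $M>0$ and $\zeta>0$. If $q>0$, then for all large $n$ with $\nu(\delta')\le1$,*
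$$\|\hat\Sigma^\star(\delta)-\Sigma\|_2\le(\delta^{1-q}+\zeta)\psi_n+\zeta\|\Sigma\|_2\,\nu(\delta')$$
*with probability $1-O(p^{-M})$, uniformly over $\mathcal P_q(s_0)$. If $q=0$, the same holds with $\delta^{1-q}$ replaced by a constant that does not depend on $\zeta$.*

### 3.2 The matrix $\ell_1$ norm

The usual analysis of thresholding bounds the spectral norm by the matrix $\ell_1$ norm. Over the weighted ball, the two norms have different critical values.

**Theorem 3.** *Let $\delta_1=\sqrt{4-2q/\gamma}$. Then $\psi_n^{-2}\sup_{\mathcal F}\mathsf E\|\hat\Sigma^\star(\delta)-\Sigma\|_{L_1}^2$ is bounded if $\delta>\delta_1$, and tends to infinity if $0<\delta<\delta_1$.*

When $q=0$ or $\gamma=\infty$, we have $\delta_*=\sqrt2$ and $\delta_1=2$. The two constants of Cai and Liu are then the critical values for the two norms.

### 3.3 Comparison with correlation thresholding

Let $\hat\Sigma_R(\delta)$ be defined like $\hat\Sigma^\star(\delta)$, with $\hat\sigma_{ii}\hat\sigma_{jj}$ in place of $\hat\theta_{ij}$. This amounts to thresholding the sample correlations at a common level and rescaling. Cai and Liu (2011, Section 6) state that correlation thresholding is less efficient for support recovery. It also loses under the spectral norm, even if $\delta$ is chosen with knowledge of $\Sigma$.

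**Theorem 4.** *Let $0<q<1$. Let $W\ge0$ be bounded, with $\mathsf EW=1$ and $\mathsf EW^2=\kappa>1$. Suppose that $\mathsf E\exp(\eta WG^2)\le K_1$, where $G\sim N(0,1)$ is independent of $W$. Then*
$$\sup_{\mathcal P_q(s_0)}\mathsf E\inf_{\delta\ge0}\|\hat\Sigma_R(\delta)-\Sigma\|_2^2\ge(1-o(1))\,\kappa^{1-q}\delta_*^{2(1-q)}\psi_n^2 .$$

The loss factor $\kappa^{1-q}$ can be arbitrarily large when $\eta$ is small. The constants in Theorems 1 and 2 do not involve $\eta$, $K_1$ or $\tau_0$.

## 4 Data-driven choice of $\delta$

The value $\delta_*$ depends on $q$. We remove this dependence by a comparison rule of the type introduced by Lepski (1991). For sparse normal means, adaptation with the exact constant is due to Abramovich et al. (2006), who used a different method.

Fix an integer $N\ge4$, and set
$$\nu_\delta=\nu(\delta-1/N),\qquad \mathcal G=\{\delta=j/N:\ 2\le j\le2N,\ \nu_\delta\le1\}.$$
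The grid $\mathcal G$ always contains $2$. Let $\hat\delta$ be the largest $\delta\in\mathcal G$ such that
$$\|\hat\Sigma^\star(\delta)-\hat\Sigma^\star(\delta')\|_2\le\|\hat\Sigma^\star(2)\|_2\,\nu_{\delta'}\quad\text{for all }\delta'\in\mathcal G\text{ with }\delta'<\delta. \tag{3}$$
The rule does not use $q$, $s_0$ or the constants in (A1).

**Theorem 5.** *For every $q$ with $0<q<\min(1,\gamma)$,*
$$\sup_{\mathcal P_q(s_0)}\mathsf E\|\hat\Sigma^\star(\hat\delta)-\Sigma\|_2^2\le(1+o(1))\,(\delta_*+2/N)^{2(1-q)}\psi_n^2 .$$
*For $q=0$ the supremum is $O(\psi_n^2)$.*

## 5 Discussion

For $0<q<1$, adaptive thresholding is optimal over the weighted ball up to and including the leading constant. Non-normality and ignorance of the $\theta_{ij}$ cost nothing to first order. The best threshold lies below the level needed for support recovery, so the two goals call for different choices of $\delta$.

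The results have several limits. They concern soft thresholding and exponential-type tails, and they are asymptotic. We have not studied finite-sample performance. For $q=0$ we locate the transition in $\delta$ but do not determine the minimax constant. Finally, the least favorable laws have very unequal variances, so Theorem 2 makes no claim about classes with equal variances.

## 6 Proofs

By scale equivariance we take $s_0=1$. Write
$$\ell=\log p,\qquad d_i=\sigma_{ii},\qquad \Lambda=\|\Sigma\|_2,\qquad \omega=(n/\ell)^{q/2}.$$
Then $\sqrt n\,\psi_n=\omega\sqrt\ell$ and $\omega^2=p^{q/\gamma+o(1)}$. Since $\kappa_{ij}\ge\tau_0/2$, (2) gives $d_i\le\Lambda\le C$.

"With high probability" means with probability $1-O(p^{-M})$, where $M$ is fixed and arbitrarily large. Note that $p\ge n^c$ by (A2). Constants $c,C$ may depend on all fixed parameters, and every bound is uniform over $\mathcal P_q(1)$.

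Besides the Bernstein, Hoeffding and Berry–Esseen inequalities, we use three published results.

* **Bousquet (2002).** Let $S=\sup_f\sum_{k\le n}f(\mathbf X_k)$ over a countable class with $\mathsf Ef=0$, $|f|\le U$ and $n\mathsf Ef^2\le\sigma^2$. Then, with probability at least $1-e^{-y}$,
$$S\le\mathsf ES+\sqrt{2y(\sigma^2+2U\,\mathsf ES)}+Uy/3.$$
* **Tropp (2011).** Let $\Delta_k$ be symmetric $p\times p$ martingale differences with $\|\Delta_k\|_2\le U$ and $\|\sum_k\mathsf E_{k-1}\Delta_k^2\|_2\le\sigma^2$. Then
$$\mathsf P\Big(\Big\|\sum_k\Delta_k\Big\|_2\ge y\Big)\le2p\exp\{-y^2/(2\sigma^2+2Uy/3)\}.$$
* **Feller (1943).** Let $Z$ be a sum of independent centered variables bounded by $\beta$, with $\mathsf{Var}Z=1$. Then $\mathsf P(Z>y)=(1-\Phi(y))(1+O(\beta y^3))$ for $1\le y\le c\beta^{-1/3}$.

### 6.1 Technical lemmas

Let $\tilde Y_i=Y_iI\{\max_j|Y_j|\le A\sqrt\ell\}$, $\tilde r_{ij}=\mathsf E\tilde Y_i\tilde Y_j$ and $v_{ij}=\mathsf{Var}(\tilde Y_i\tilde Y_j)$. By (A1) and the Cauchy–Schwarz inequality, we can choose the constant $A$ so that $\mathsf P(\tilde{\mathbf Y}\ne\mathbf Y)$, $|\tilde r_{ij}-r_{ij}|$ and $|v_{ij}-\mathsf{Var}(Y_iY_j)|$ are all at most $p^{-M}/n$. In particular $c\le v_{ij}\le C$. Define
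$$\xi_{kij}=\frac{\tilde Y_{ki}\tilde Y_{kj}-\tilde r_{ij}}{\sqrt{nv_{ij}}},\qquad Z_{ij}=\sum_{k=1}^n\xi_{kij},\qquad b_{ij}=\sqrt{d_id_jv_{ij}},\qquad a_{ij}=\frac{\sqrt n\,\sigma_{ij}}{b_{ij}} .$$
We have $|\xi_{kij}|\le\beta:=C\ell/\sqrt n$, and $\beta\sqrt\ell\to0$ by (A2).

Four facts will be used repeatedly. First, Bernstein's inequality gives
$$\mathsf P(|Z_{ij}|>y)\le2\exp\{-y^2/(2+\beta y)\}. \tag{4}$$
Second, because the whole vector is truncated at once,
$$\mathsf E\Big(\sum_jx_j\sqrt{d_j}\,\tilde Y_j\Big)^2\le\Lambda\sum_jx_j^2\qquad(x\in\mathbb R^p). \tag{5}$$
Third, for every symmetric matrix $(F_{ij})$,
$$\|(b_{ij}F_{ij})\|_2\le C\max_i\sum_jd_j|F_{ij}| . \tag{6}$$
To see this, conjugate by $\operatorname{diag}(\sqrt{d_j})$ and bound the spectral radius by the largest absolute row sum.

Fourth, for fixed $x>0$ and $q>0$,
$$\max_i\sum_jb_{ij}\min(|a_{ij}|,x\sqrt\ell)\le(1+o(1))\,x^{1-q}\omega\sqrt\ell . \tag{7}$$
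For $q=0$ this holds with an extra factor $\sqrt2$. Indeed, $b_{ij}|a_{ij}|^q$ is the summand in (2) multiplied by $(1+o(1))n^{q/2}(1+r_{ij}^2)^{(1-q)/2}$. With $T=x\sqrt\ell$ and $a\neq0$,
$$\min(|a|,T)\le T^{1-q}|a|^q\min\{1,(T/|a|)^q\}.$$
If $|r_{ij}|\le(\ell/n)^{1/4}$, then $1+r_{ij}^2=1+o(1)$. Otherwise $T/|a_{ij}|=o(1)$. This proves (7).

**Lemma 1.** *With high probability, for all $i,j$, we have $|Z_{ij}|\le C\sqrt\ell$ and*
$$\Big|\frac{\sqrt n\,\hat\sigma_{ij}}{b_{ij}}-a_{ij}-Z_{ij}\Big|+\sqrt\ell\,\Big|\frac{\hat\theta_{ij}^{1/2}}{b_{ij}}-1\Big|\le e_n:=C\Big(\frac{\ell}{\sqrt n}+\frac{\ell^{7/2}}n\Big)=o(\sqrt\ell).$$

**Proof.** With high probability no observation is truncated. By Bernstein's inequality we may also assume that, for all $i,j$,
$$|Z_{ij}|\le C\sqrt\ell,\qquad|\bar Y_i|\le C\sqrt{\ell/n},\qquad\Big|\sum_k\xi_{kij}^2-1\Big|\le C\big(\sqrt{\ell/n}+\ell^3/n\big).$$
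The bound for $\hat\sigma_{ij}$ follows from the identity
$$\frac{\hat\sigma_{ij}}{\sqrt{d_id_j}}=\frac n{n-1}\Big(\tilde r_{ij}+\sqrt{v_{ij}/n}\,Z_{ij}-\bar Y_i\bar Y_j\Big).$$
Next, $\{\hat\theta_{ij}/(d_id_j)\}^{1/2}$ is the root mean square over $k$ of $(Y_{ki}-\bar Y_i)(Y_{kj}-\bar Y_j)-\hat\sigma_{ij}/\sqrt{d_id_j}$. By the triangle inequality, it is within $C\sqrt{\ell/n}$ of the root mean square of $Y_{ki}Y_{kj}-\tilde r_{ij}$. The latter equals $(v_{ij}\sum_k\xi_{kij}^2)^{1/2}$. ∎

The next lemma controls the number of exceedances in a row, weighted by variance.

**Lemma 2.** *Fix positive $x,\epsilon,C_0,M'$. For each $i$ and any deterministic weights $0\le c_j\le C_0d_j$,*
$$\sum_jc_jI\{|Z_{ij}|>(x+\epsilon)\sqrt\ell\}\le C\Big(\Lambda+p^{-x^2/2}\sum_jc_j\Big)$$
*with probability at least $1-p^{-M'}$, for large $n$.*

**Proof.** Let $h=C_1(\Lambda+p^{-x^2/2}\sum_jc_j)$, where $C_1\ge1$ will be chosen, and put
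$$S=\sup\Big\{\sum_jc_jw_jZ_{ij}:\ \max_j|w_j|\le1,\ \sum_jc_j|w_j|\le h\Big\}.$$
If the weighted count exceeds $h$, then $S\ge h(x+\epsilon)\sqrt\ell$. With $y_0=(x+\epsilon/2)\sqrt\ell$, integrating (4) gives
$$\mathsf ES\le hy_0+\sum_jc_j\mathsf E(|Z_{ij}|-y_0)_+\le hy_0+p^{-x^2/2}\sum_jc_j\le h(y_0+1).$$

For admissible $w$, each summand $\sum_jc_jw_j\xi_{kij}$ is bounded by $U=\beta h$. The variance of their sum is at most $\mathsf E\tilde Y_i^2G^2$, where $G=\sum_jc_jw_j\tilde Y_j/\sqrt{v_{ij}}$. By (5), $\mathsf EG^2\le C\Lambda h\le Ch^2/C_1$. By Minkowski's inequality, $\mathsf EG^4\le Ch^4$. Hölder's inequality then gives
$$\mathsf E\tilde Y_i^2G^2\le C(\mathsf E|G|^3)^{2/3}\le C(\mathsf EG^2\,\mathsf EG^4)^{1/3}\le Ch^2C_1^{-1/3},$$
where $C$ does not depend on $C_1$.

Apply Bousquet's inequality with $y=M'\ell$, and use $\beta\sqrt\ell\to0$. With probability at least $1-p^{-M'}$,
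$$S\le h\sqrt\ell\,\big(x+\epsilon/2+CC_1^{-1/6}+o(1)\big).$$
For large $C_1$ this is less than $h(x+\epsilon)\sqrt\ell$. ∎

Now fix $\delta>0$ and $0<\epsilon<\delta/5$, and put $t=\delta\sqrt\ell$ and $u=\epsilon\sqrt\ell$. Let $\mathcal W=\{(i,j):|a_{ij}|\le u\}$ be the set of weak entries. Define
$$K_{ij}=b_{ij}\,s_t(a_{ij}+Z_{ij})\,I\{(i,j)\in\mathcal W\},\qquad Q=\max_i\sum_jd_jI\{|Z_{ij}|>t-4u\}.$$
By Lemma 2, for any $M'$ there is $C\ge2$ such that
$$\mathsf P(Q>h/2)\le p^{-M'},\qquad\text{where } h:=C\Lambda\big(1+p^{1-(\delta-5\epsilon)^2/2}\big). \tag{8}$$
Row sums bound $\|K\|_2$ by about $h$. The following lemma improves this to about $\sqrt h+h/\sqrt n$.

**Lemma 3.** *If $\gamma<\infty$, then with high probability*
$$\|K\|_2\le\ell^C\big(\sqrt{\Lambda h}+h/\sqrt n\big)+o(\omega\sqrt\ell).$$

**Proof.** Here $\ell\asymp\log n$. We drop the subscripts $i,j$ when discussing a single entry of $\mathcal W$.

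*Step 1: the mean.* We have
$$|\mathsf Es_t(a+Z)-\mathsf Es_t(Z)|\le|a|\,\mathsf P(|Z|>t-u).$$
By (4) and (7), these differences contribute $o(\omega\sqrt\ell)$ to $\|\mathsf EK\|_2$. Moreover,
$$\mathsf Es_t(Z)=\int_t^\infty\{\mathsf P(Z>y)-\mathsf P(-Z>y)\}\,dy .$$
Use Feller's theorem for $y\le C\sqrt\ell$ and (4) beyond that point. This gives $|\mathsf Es_t(Z)|\le\ell^Cp^{-\delta^2/2}/\sqrt n$. By (6),
$$\|\mathsf EK\|_2\le\ell^Ch/\sqrt n+o(\omega\sqrt\ell).$$

*Step 2: a martingale decomposition.* Let $\mathsf E_k$ and $\mathsf P_k$ denote conditioning on the first $k$ observations. Let $K^{(k)}$ be $K$ with $Z_{ij}-\xi_{kij}$ in place of $Z_{ij}$, and put $D_k=\mathsf E_k(K-K^{(k)})$. Since $K^{(k)}$ does not involve observation $k$,
$$\Delta_k:=\mathsf E_kK-\mathsf E_{k-1}K=D_k-\mathsf E_{k-1}D_k .$$
Set $\pi_{kij}=\mathsf P_{k-1}(|Z_{ij}|>t-4u)$ and $Q_k=\mathsf E_{k-1}Q$, so that $\max_i\sum_jd_j\pi_{kij}\le Q_k$.

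The function $s_t$ is piecewise linear with kinks at $\pm t$. Hence $D_k=L_k+R_k$, where both matrices vanish off $\mathcal W$, and on $\mathcal W$,
$$L_{kij}=b_{ij}g_{kij}\xi_{kij},\qquad g_{kij}=\mathsf P_{k-1}(|a_{ij}+Z_{ij}-\xi_{kij}|>t)\le\pi_{kij},$$
$$|R_{kij}|\le b_{ij}\beta\,\mathsf P_{k-1}(\mathcal E_{kij}),\qquad\mathcal E_{kij}=\Big\{\big|\,|a_{ij}+Z_{ij}-\xi_{kij}|-t\big|\le\beta\Big\}.$$
Set $g_{kij}=0$ off $\mathcal W$.

*Step 3: the remainder.* We claim that
$$\mathsf P_{k-1}(\mathcal E_k)\le\ell^C(\pi_k+p^{-1})/\sqrt{n-k+1}. \tag{9}$$
If $n-k<\ell^3$, this holds because $\mathcal E_k$ implies $|Z|>t-4u$.

Otherwise, let $V$ be the sum of the last $n'=\lfloor(n-k)/\ell^3\rfloor$ summands of $Z$, and put $Z'=Z-\xi_k-V$. The variable $V$ is independent of $Z'$ and the first $k$ observations. Hoeffding's inequality gives $\mathsf P(|V|>u)\le2e^{-c\ell^2}$. By the Berry–Esseen theorem, $V$ lies in any given interval of length $2\beta$ with probability at most
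$$C\beta\sqrt{n/n'}\le\ell^C/\sqrt{n-k+1}.$$
On $\mathcal E_k\cap\{|V|\le u\}$ we have $|Z'|\ge t-2u-\beta$. Conditioning on $Z'$ therefore yields
$$\mathsf P_{k-1}(\mathcal E_k)\le2e^{-c\ell^2}+\frac{\ell^C}{\sqrt{n-k+1}}\,\mathsf P_{k-1}(|Z'|\ge t-2u-\beta).$$
The last probability is at most $\pi_k+2e^{-c\ell^2}$, because $|Z|\ge|Z'|-|V|-\beta$. This proves (9).

On the event $\{Q_k\le h\}$, (6) and (9) now give
$$\|R_k\|_2\le\frac{\ell^Ch}{\sqrt{n(n-k+1)}},\qquad\|L_k\|_2\le C\beta h .$$

*Step 4: the linear term.* The $g_{kij}$ are determined by the first $k-1$ observations. For a unit vector $x$, the bound $\tilde Y_{ki}^2\le A^2\ell$ and (5) give
$$
\begin{aligned}
x^T(\mathsf E_{k-1}L_k^2)x&\le\frac1n\sum_id_i\,\mathsf E_{k-1}\Big[\tilde Y_{ki}^2\Big(\sum_jg_{kij}x_j\sqrt{d_j}\,\tilde Y_{kj}\Big)^2\Big]\\
&\le\frac{A^2\ell\Lambda}n\sum_jx_j^2\sum_id_ig_{kij}^2\ \le\ \frac{A^2\ell\Lambda Q_k}n .
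\end{aligned}
$$

*Step 5: conclusion.* The matrices $\Delta_k'=\Delta_kI\{Q_k\le h\}$ are martingale differences, and $\mathsf E_{k-1}\Delta_k^2\preceq2\,\mathsf E_{k-1}(L_k^2+R_k^2)$. By Steps 3 and 4,
$$\|\Delta_k'\|_2\le\ell^Ch/\sqrt n,\qquad\Big\|\sum_k\mathsf E_{k-1}(\Delta_k')^2\Big\|_2\le\ell^C(\Lambda h+h^2/n).$$
Tropp's inequality gives $\|\sum_k\Delta'_k\|_2\le\ell^C(\sqrt{\Lambda h}+h/\sqrt n)$ with high probability.

Finally, $Q\le p\Lambda$ and $h\ge2\Lambda$, so $Q_k>h$ forces $\mathsf P_{k-1}(Q>h/2)>1/p$. By Markov's inequality and (8), this happens for some $k$ with probability at most $np^{1-M'}$. Taking $M'$ large, we get $\sum_k\Delta_k'=K-\mathsf EK$ with high probability. ∎

### 6.2 Proofs of the main results

**Proof of Proposition 1.** Let $B_{ij}=b_{ij}I\{(i,j)\notin\mathcal W\}$. By (7) with $x=\epsilon$, the row sums of $B$ are at most $C\omega$.

Work on the event of Lemma 1. There $\sqrt n\,\hat\sigma^\star_{ij}/b_{ij}$ is within $Ce_n$ of $s_t(a_{ij}+Z_{ij})$. Both quantities vanish if $(i,j)\in\mathcal W$ and $|Z_{ij}|\le t-4u$. Also, $|s_t(a+z)-a|$ is always at most $t+|z|$, and is at most $|a|$ when $|z|\le t$. Therefore
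$$
\begin{aligned}
|\sqrt n(\hat\sigma^\star_{ij}-\sigma_{ij})-K_{ij}|\le{}&b_{ij}\min(|a_{ij}|,t+2u)+C\sqrt\ell\,B_{ij}I\{|Z_{ij}|>2u\}\\
&+Ce_n\big(B_{ij}+b_{ij}I\{|Z_{ij}|>t-4u\}\big).
\end{aligned}\tag{10}
$$

To handle the second term, let $F_{ij}=B_{ij}I\{|Z_{ij}|>2u,\ d_j\ge d_i\}$. The weights $c_j=B_{ij}I\{d_j\ge d_i\}$ are at most $Cd_j$. Lemma 2 with $x=\epsilon$ shows that, with high probability, all row sums of $F$ are at most $C(1+p^{-\epsilon^2/2}\omega)$. Its column sums are at most $C\omega$. Hence
$$\|(B_{ij}I\{|Z_{ij}|>2u\})\|_2\le\|F+F^T\|_2\le C\{\omega(1+p^{-\epsilon^2/2}\omega)\}^{1/2}.$$
This is $o(\omega)$ if $q>0$, and $O(1)$ if $q=0$.

For $q>0$, (6), (7) and (10) now give
$$\sqrt n\,\|\hat\Sigma^\star(\delta)-\Sigma\|_2\le\{(\delta+2\epsilon)^{1-q}+o(1)\}\,\omega\sqrt\ell+\|K\|_2+Ce_nQ .$$
For $q=0$, the factor in braces is replaced by a constant. It remains to bound the last two terms.

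If $\delta>\sqrt2$, take $\epsilon$ with $\delta-5\epsilon>\sqrt2$. Then $Q\le C$ by (8), and $\|K\|_2\le C\sqrt\ell\,Q$ by (6). The two terms are $O(\sqrt\ell)$, which is $o(\omega\sqrt\ell)$ when $q>0$.

If $\delta\le\sqrt2$, then $\nu(\delta')\le1$ can hold for arbitrarily large $n$ only when $\gamma<\infty$. In that case $e_n\le\ell^C/\sqrt n$. Take $\epsilon$ with $\delta-5\epsilon>\delta'$, so that $h\le C\Lambda p^{-c}n\nu(\delta')^2$. By Lemma 3, (8) and $\nu(\delta')\le1$,
$$\|K\|_2+Ce_nQ\le\ell^Cp^{-c/2}\Lambda\sqrt n\,\nu(\delta')+o(\omega\sqrt\ell).$$

For $q>0$, choosing $\epsilon$ small in terms of $\zeta$ finishes the proof. For $q=0$, any fixed admissible $\epsilon$ suffices. ∎

**Bounds in expectation.** For any choice of thresholds, $\|\hat\Sigma^\star\|_2\le\|\hat\Sigma^\star\|_{L_1}\le p\operatorname{tr}\Sigma_n$. The right side has fourth moment $O(p^8)$. An event of probability $O(p^{-M})$ thus contributes $O(p^{4-M/2})=o(\psi_n^2)$ to either squared risk when $M$ is large. We ignore such events in the upper bounds below.

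**The least favorable family.** Let $q>0$, and fix $x>0$ and $\varepsilon\in(0,1)$. Put
$$\rho=x\sqrt{\ell/n},\qquad m=\lceil\varepsilon^{-2}\rho^{-2q}\rceil,\qquad L=\lfloor p/(3m)\rfloor,\qquad\alpha=\varepsilon/(1+2\varepsilon).$$
Then $m\rho^2\to0$ and $L=p^{\delta_*^2/2+o(1)}$. Let $U_{bj}$ ($b\le m$, $j\le L$) and $G_0,\dots,G_m$ be independent standard normal variables. For $J\in\{1,\dots,L\}^m$, set
$$U_0=\rho\sum_{b=1}^mU_{bJ_b}+\sqrt{1-m\rho^2}\,G_0 .$$
The vector $\mathbf X$ consists of three groups of coordinates:

* the $m$ *copies* $\sqrt{\alpha/m}\,(\sqrt{1-\varepsilon}\,U_0+\sqrt\varepsilon\,G_i)$, $1\le i\le m$;
* the $mL$ *candidates* $\sqrt\alpha\,U_{bj}$;
* the remaining coordinates, at least $p/2$ of them, which are independent $N(0,\alpha)$ variables.

The covariance matrix is positive definite. Every row sum in (2) is at most $\alpha(1+\sqrt m\rho^q)\le\alpha(2+1/\varepsilon)=1$, so the law belongs to $\mathcal N_q(1)$.

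Let $\mathbf e$ be the unit vector equal to $m^{-1/2}$ on the copies. The coordinate of $\Sigma\mathbf e$ at candidate $(b,j)$ is $\mu I\{J_b=j\}$, where $\mu=\alpha\rho\sqrt{1-\varepsilon}$. By the choice of $m$,
$$m\mu^2\ge\frac{1-\varepsilon}{(1+2\varepsilon)^2}\,x^{2(1-q)}\psi_n^2 . \tag{11}$$

**Proof of Theorem 1.** (i) Take $\delta'\in(\delta_*,\delta)$. Then $\nu(\delta')=o(\psi_n)$, and Proposition 1 gives the upper bounds.

For the lower bound when $q>0$, use the family above with $x<\delta$ and a fixed $J$. Let $\mathbf f$ be the unit vector equal to $m^{-1/2}$ on the candidates $(b,J_b)$. Then $\mathbf f^T\Sigma\mathbf e=\sqrt m\mu$.

Each of the $m^2$ entries in this bilinear form has $|a_{ij}|\le(x+o(1))\sqrt\ell$ and $Z_{ij}=O_{\mathsf P}(1)$. By Lemma 1, $\mathsf P(\hat\sigma^\star_{ij}\ne0)\to0$ uniformly over these entries. They also satisfy $\mathsf E\hat\sigma_{ij}^2=O(\sigma_{ij}^2)$, so the Cauchy–Schwarz inequality gives $\mathsf E|\hat\sigma_{ij}^\star|=o(\sigma_{ij})$. Consequently
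$$\|\hat\Sigma^\star(\delta)-\Sigma\|_2\ge\sqrt m\mu-\sum_{i,j}\mathbf f_i|\hat\sigma^\star_{ij}|\mathbf e_j=(1-o_{\mathsf P}(1))\sqrt m\mu . \tag{12}$$
Apply (11), and let $x\uparrow\delta$ and $\varepsilon\downarrow0$.

(ii) For two independent normal coordinates, the sample correlation $\hat r_{ij}$ has the law of $G/(G^2+\chi^2_{n-2})^{1/2}$, with $G\sim N(0,1)$ independent of $\chi^2_{n-2}$. Restricting to $\chi^2_{n-2}\le n$ shows that
$$\mathsf P\big(\hat r_{ij}>x\sqrt{\ell/n}\big)\ge p^{-x^2/2-o(1)}. \tag{13}$$
If $x>\delta$, this event and the event of Lemma 1 together imply $\hat\sigma^\star_{ij}\ge c\sqrt{d_id_j\ell/n}$. For $\Sigma=I$, the risk is therefore at least
$$\sum_{j\ge2}\mathsf E(\hat\sigma_{1j}^\star)^2\ge p^{1-x^2/2-o(1)}\,\ell/n=p^{(\delta_*^2-x^2)/2-o(1)}\psi_n^2 .$$
Let $x\downarrow\delta$. ∎

**Proof of Theorem 2.** The upper bound follows from Theorem 1 by letting $\delta\downarrow\delta_*$.

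For the lower bound, take $x<\delta_*$ in the least favorable family and let $J$ be uniform. This prior places one signal in each block, a standard device for sparse normal means. We have $\|\hat\Sigma-\Sigma\|_2^2\ge|(\hat\Sigma-\Sigma)\mathbf e|_2^2$. By (11), it suffices to show that the Bayes risk for estimating the vector $(I\{J_1=j\})_{j\le L}$ in squared error tends to one. By symmetry, the same then holds in all $m$ blocks.

Reveal $J_2,\dots,J_m$ and the $n$ values of $U_0$. This can only lower the Bayes risk. We then observe $n$ values of
$$V=\frac{U_0-\rho\sum_{b\ge2}U_{bJ_b}}{\sqrt{1-(m-1)\rho^2}} .$$
The variable $V$ is standard normal. It has correlation $\bar\rho=(1+o(1))\rho$ with $U_{1J_1}$, and this pair is independent of the other $U_{1j}$. The samples of $V,U_{11},\dots,U_{1L}$ carry all the information about $J_1$.

Let $\mathcal L_j$ be the likelihood ratio of correlation $\bar\rho$ against independence, computed from the $n$ pairs $(V,U_{1j})$. The posterior probabilities are $\Pi_j=\mathcal L_j/\sum_i\mathcal L_i$, and the Bayes risk equals $1-\mathsf E\Pi_{J_1}$.

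Condition on $J_1=1$. Then $\log\mathcal L_1$ has mean $-\frac n2\log(1-\bar\rho^2)=(1+o(1))x^2\ell/2$ and variance $n\bar\rho^2=O(\ell)$. With $T=p^{(x^2+\delta_*^2)/4}$, we get
$$\mathsf P(\mathcal L_1\le T)\to1,\qquad T/L\to0 .$$
Given the sample $\mathbf V$ of $V$, the variables $\mathcal L_jI\{\mathcal L_j\le T\}$, $j\ge2$, are independent, with variance at most $T$. By a change of measure, their common mean is $\mathsf P(\mathcal L_1\le T\mid\mathbf V)$, which tends to one in probability. Chebyshev's inequality gives $\sum_{j\ge2}\mathcal L_j\ge L/2$ with probability tending to one.

Thus $\Pi_1\le2T/L$ with probability tending to one, and $\mathsf E\Pi_{J_1}\to0$. The minimax risk is at least $(1-o(1))m\mu^2$. Let $x\uparrow\delta_*$ and $\varepsilon\downarrow0$ in (11). ∎

**Proof of Theorem 3.** Suppose that $\delta>\delta_1$, and take $\epsilon$ with $\delta-5\epsilon>\delta_1$. Since $\delta_1>\sqrt2$, (8) gives $Q\le C$ with high probability. Let $H$ be the number of pairs $(i,j)$ with $|Z_{ij}|>t-4u$. By (7), (10) and the Cauchy–Schwarz inequality,
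$$\sqrt n\,\|\hat\Sigma^\star(\delta)-\Sigma\|_{L_1}\le C\sqrt\ell\Big(\omega+\max_i\sum_jb_{ij}I\{|Z_{ij}|>t-4u\}\Big)\le C\sqrt\ell\big(\omega+\sqrt{QH}\big).$$
By (4), $\mathsf EH\le2p^{2-(\delta-5\epsilon)^2/2}=o(\omega^2)$. This proves the first assertion.

Suppose that $\delta<\delta_1$. Choose $x>\delta$ and $z\in(q/\gamma,1)$ with $x^2/2<2-z$, and put $m=\lfloor p^z\rfloor$. Take $\lfloor p/(2m)\rfloor$ independent groups, each consisting of $m$ identical $N(0,1/m)$ variables. Let the other coordinates be independent $N(0,1)$ variables. All row sums in (2) equal one.

The number of pairs formed by a group and one of the other coordinates is of order $p^{2-z}$. By spherical symmetry, their sample correlations are pairwise independent. By (13) and Chebyshev's inequality, one of them exceeds $x\sqrt{\ell/n}$ with probability tending to one. The corresponding column of $\hat\Sigma^\star(\delta)$ then has $m$ false entries of size at least $c\sqrt{\ell/(nm)}$. Hence the risk is at least $cm\ell/n=c(m/\omega^2)\psi_n^2$, and $m/\omega^2\to\infty$.

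This law is singular. Lowering the correlation within groups slightly below one gives laws in $\mathcal N_q(1)$. The estimator is continuous in the data, so Fatou's lemma transfers the bound to the supremum over $\mathcal N_q(1)$. ∎

**Proof of Theorem 4.** Fix $0<x<\delta_0<x'<\sqrt\kappa\,\delta_*$. Take the least favorable family with this $x$ and a fixed $J$. Replace its third group of coordinates by $\sqrt{\alpha'W}\,G_j'$, where the common factor $W$ and the standard normal variables $G'_j$ are independent of each other and of the rest. Within this group, $\mathsf{Var}(Y_iY_j)$ is $\kappa$ for $i\ne j$ and $3\kappa-1$ for $i=j$. The law belongs to $\mathcal P_q(1)$ if the constant $\alpha'>0$ is small. By Lemma 1, $\hat\sigma_{jj}/d_j\to1$ in probability, uniformly in $j$.

The absolute entries of $\hat\Sigma_R(\delta)$ decrease with $\delta$. The argument for (12), applied at $\delta_0$, therefore gives
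$$\inf_{\delta\ge\delta_0}\|\hat\Sigma_R(\delta)-\Sigma\|_2\ge(1-o_{\mathsf P}(1))\sqrt m\mu .$$

Now fix $i$ in the third group, and condition on the samples of $W$ and $X_i$. For the other $j$ in that group, the $\hat\sigma_{ij}$ are independent centered normal variables with common variance
$$\frac{\alpha'}{(n-1)^2}\sum_kW_k(X_{ki}-\bar X_i)^2=(1+o_{\mathsf P}(1))\,\frac{\kappa\alpha'^2}n .$$
Since $1-x'^2/(2\kappa)>q/\gamma$, with probability tending to one at least $p^c\omega^2$ of them exceed $\alpha'x'\sqrt{\ell/n}$. For every $\delta\le\delta_0$, each of these leaves a false entry of size at least $c\sqrt{\ell/n}$ in column $i$. Thus
$$\psi_n^{-1}\inf_{\delta\le\delta_0}\|\hat\Sigma_R(\delta)-\Sigma\|_2\to\infty$$
in probability. Combine the two ranges of $\delta$, apply (11), and let $x\uparrow\sqrt\kappa\,\delta_*$ and $\varepsilon\downarrow0$. ∎

**Proof of Theorem 5.** Let $q>0$ and fix $\zeta\in(0,1/4)$. By Proposition 1, with high probability,
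$$\|\hat\Sigma^\star(\delta)-\Sigma\|_2\le(\delta^{1-q}+\zeta)\psi_n+\zeta\Lambda\nu_\delta\qquad\text{for all }\delta\in\mathcal G. \tag{14}$$
The constants below do not depend on $\zeta$. Since $\nu_2=o(\psi_n)$, the quantity $\hat\Lambda=\|\hat\Sigma^\star(2)\|_2$ satisfies $|\hat\Lambda-\Lambda|\le C\psi_n$.

Let $\delta^\circ$ be the smallest multiple of $1/N$ exceeding $\delta_*+1/N$. Then $\delta^\circ\le\delta_*+2/N<2$ and $\nu_{\delta^\circ}=o(\psi_n)$. In particular, $\delta^\circ\in\mathcal G$ for large $n$.

If $\hat\delta\ge\delta^\circ$, then (3) gives
$$\|\hat\Sigma^\star(\hat\delta)-\hat\Sigma^\star(\delta^\circ)\|_2\le\hat\Lambda\nu_{\delta^\circ}=o(\psi_n).$$
By (14), the error at $\hat\delta$ is at most $\{(\delta^\circ)^{1-q}+\zeta+o(1)\}\psi_n$.

If $\hat\delta<\delta^\circ$, then $\hat\delta+1/N$ belongs to $\mathcal G$ and violates (3). Since $\nu_\delta$ decreases in $\delta$, there is $\delta'\le\hat\delta$ in $\mathcal G$ with
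$$\hat\Lambda\nu_{\delta'}<\|\hat\Sigma^\star(\hat\delta+1/N)-\hat\Sigma^\star(\delta')\|_2\le C\psi_n+2\zeta\Lambda\nu_{\delta'} .$$
Using $\nu_{\delta'}\le1$, $|\hat\Lambda-\Lambda|\le C\psi_n$ and $\zeta<1/4$, we obtain $\Lambda\nu_{\hat\delta}\le\Lambda\nu_{\delta'}\le C\psi_n$. By (14), the error at $\hat\delta$ is at most $\{(\delta^\circ)^{1-q}+C\zeta\}\psi_n$.

Letting $\zeta\downarrow0$ proves the result for $q>0$. For $q=0$, the same argument applies with a constant in place of $\delta^{1-q}$ in (14). ∎

## References

Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006). Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* 34, 584–653.

Al-Ghattas, O. and Sanz-Alonso, D. (2024). Covariance operator estimation via adaptive thresholding. arXiv:2405.18562.

Avella-Medina, M., Battey, H. S., Fan, J. and Li, Q. (2018). Robust estimation of high-dimensional covariance and precision matrices. *Biometrika* 105, 271–284.

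Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Ann. Statist.* 36, 2577–2604.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* 334, 495–500.

Cai, T. and Liu, W. (2011). Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106, 672–684. arXiv:1102.2237.

Cai, T. T. and Zhang, A. (2016). Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *J. Multivariate Anal.* 150, 55–74.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* 40, 2389–2420.

Deshpande, Y. and Montanari, A. (2016). Sparse PCA via covariance thresholding. *J. Mach. Learn. Res.* 17. arXiv:1311.5179.

Donoho, D. L. and Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 277–303.

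El Karoui, N. (2008). Operator norm consistent estimation of large-dimensional sparse covariance matrices. *Ann. Statist.* 36, 2717–2756.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54, 361–372.

Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

Rothman, A. J., Levina, E. and Zhu, J. (2009). Generalized thresholding of large covariance matrices. *J. Amer. Statist. Assoc.* 104, 177–186.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* 16, 262–270.
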